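# Polynomial Rates and Rational Penalty Exponents for ADMM under Orthogonality Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study OADMM (Yuan, 2024), a splitting method for nonsmooth composite problems on the Stiefel manifold. Its penalty grows like $t^p$ while its smoothing parameter decays like $t^{-p}$. We ask for which $p\in(0,1)$ the iterates approach a limit at a polynomial rate on every semi-algebraic problem. This happens *exactly when $p>1/2$ or $p$ is irrational*. Each problem has a finite set $\mathcal E$ of rational exponents in $(0,1/2]$. Outside $\mathcal E$ the rate is $\mathcal O(t^{-\zeta})$, with $\zeta$ proportional to the distance from $p$ to $\mathcal E\cup\{0,1\}$. On $\mathcal E$ it is $\mathcal O((\log t)^{-\zeta})$. Examples on the two-dimensional sphere show that every rational number in $(0,1/2]$ occurs, and that the form of both bounds is sharp. In particular, the recommended choice $p=1/3$ can converge logarithmically for a polynomial plus one absolute value.

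**Keywords:** Orthogonality Constraints; ADMM; Variable Smoothing; Semi-Algebraic Optimization; Convergence Rate

## 1 Introduction

We consider the problem
$$\min_{X\in\mathcal M}\ F(X)\triangleq f(X)-g(X)+h(\mathcal AX),\qquad \mathcal M\triangleq\{X\in\mathbb R^{n\times r}:X^\top X=I_r\},\tag{1}$$
where $\mathcal A$ is a nonzero linear map into $\mathbb R^m$. We make four assumptions.

- (A-i) $\nabla f$ is $L_f$-Lipschitz.
- (A-ii) $g$ is convex and Lipschitz.
- (A-iii) $h$ is $C_h$-Lipschitz and $W_h$-weakly convex.
- (A-iv) $f$, $g$ and $h$ are semi-algebraic.

The first three come from Yuan (2024). The fourth is the usual source of Kurdyka–Łojasiewicz (KL) inequalities.

OADMM uses the penalty $\beta_t=\beta_0(1+\xi t^p)$, and Yuan selects $p=1/3$ by balancing two terms in a complexity bound. Descent methods with fixed parameters converge at least polynomially on semi-algebraic problems. This suggests the following question.

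> For which $p$ does every run of OADMM, on every such problem, satisfy $\|X^t-X^\infty\|=\mathcal O(t^{-\zeta})$ for some $\zeta>0$?

### 1.1 Related Work

▶ **Smoothing and Splitting Methods.** Böhm & Wright (2021), Beck & Rosset (2023) and Yuan (2024) obtain $\mathcal O(\epsilon^{-3})$ complexity with vanishing smoothing. Si et al. (2026) obtain $\mathcal O(\epsilon^{-2})$ for another Riemannian ADMM under an additional structural assumption. These bounds concern stationarity residuals.

▶ **Convergence of the Iterates.** (i) Rates for fixed parameters follow from the KL exponent (Attouch & Bolte, 2009). (ii) Xu et al. (2026) prove convergence and KL rates for variable smoothing with exponents in $(2/3,1)$. (iii) For variable-smoothing full-splitting methods, Tao (2026a) gives nonconvergent examples, and Tao (2026b) proves finite length through a lifted KL function under conditions on the schedule. (iv) Yuan (2024, Section 5) states polynomial or faster rates at $p=1/3$, assuming a KL inequality near a limit of $(X^t,y^t,z^t,\beta_t)$. No such limit exists, since $\beta_t\to\infty$, and the term $\mathcal B_t$ summed there has order $t^{-5/6}$. We do not use that section.

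▶ **Sources of the Technique.** Our bound on near-critical values is a quantitative Sard estimate (Yomdin, 1983), proved by the curve argument of Kurdyka (1998) and D'Acunto & Kurdyka (2006). The argument that a family of rational orders is finite comes from Kurdyka et al. (2000). Daniilidis & Drusvyatskiy (2017) apply related tools to moving sets. The distinction between slowly and quickly vanishing perturbations, which underlies our examples, is classical in convex optimization (Attouch & Cominetti, 1996).

**Contributions.** Table 1 compares the guarantees. (i) We prove a polynomial rate outside a finite subset of $\mathbb Q\cap(0,1/2]$, and a logarithmic rate on it. Both variants of OADMM are covered, with extrapolation, over-relaxation and nonsmooth $g$. (ii) We show that every rational $p\le1/2$ fails on some problem, which completes the answer. (iii) For semi-algebraic variable smoothing, we extend polynomial rates to all $p>1/2$ and all irrational $p$.

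*Table 1: Guarantees on the iterates when the smoothing parameter has order $t^{-p}$.*

| Reference | Method | Exponent $p$ | Conv. Rate |
|---|---|---|---|
| Böhm & Wright (2021) | variable smoothing | $1/3$ | none stated |
| Xu et al. (2026) | variable smoothing | $(2/3,1)$ | via the KL exponent |
| Theorem 5.6, Section 6 | OADMM, variable smoothing | $p>1/2$ or irrational | polynomial |
| Theorems 5.6 and 5.7 | OADMM | rational, $p\le1/2$ | logarithmic in the worst case |

## 2 Technical Preliminaries

**Notations.** Norms of vectors and matrices are Euclidean, and $\|\mathcal A\|$ is the operator norm. We write $a\lesssim b$ if $a\le Cb$ for a constant $C$, and $a\asymp b$ if also $b\lesssim a$. "Small $\mu$" means all sufficiently small $\mu>0$.

### 2.1 Moreau Envelopes

Let $h_\mu(y)\triangleq\min_{y'}h(y')+\|y'-y\|^2/(2\mu)$, where $2\mu W_h\le1$. The following facts are standard (see Böhm & Wright, 2021). The gradient $\nabla h_\mu$ is $\mu^{-1}$-Lipschitz and bounded by $C_h$. Moreover, $\lambda=\nabla h_\mu(y)$ if and only if $\lambda\in\partial h(y-\mu\lambda)$. By Danskin's theorem, $h_\mu(y)$ is $C^1$ in $(y,\mu)$, with $\partial_\mu h_\mu=-\frac12\|\nabla h_\mu\|^2$.

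If $\mu\le\mu'$ and $\lambda=\nabla h_{\mu'}(y)$, then $\lambda=\nabla h_\mu(y-(\mu'-\mu)\lambda)$. This gives the bound in Lemma 2.4 of Yuan (2024):
$$\|\nabla h_{\mu'}(y)-\nabla h_\mu(y)\|\le C_h(\mu'-\mu)/\mu.\tag{2}$$

### 2.2 Manifold Optimization

Let $P_X$ be the projection onto the tangent space at $X\in\mathcal M$. It is Lipschitz in $X$. We call $X$ *critical* if $P_X(\nabla f(X)-V+\mathcal A^\top z)=0$ for some $V\in\partial g(X)$ and $z\in\partial h(\mathcal AX)$.

We use the polar or QR retraction. For tangent $\Delta$, it satisfies $\|\mathrm{Retr}_X(\Delta)-X\|\lesssim\|\Delta\|$ and $\|\mathrm{Retr}_X(\Delta)-X-\Delta\|\lesssim\|\Delta\|^2$ (Boumal et al., 2019).

For $\rho>0$, let $\mathbb G_\rho\triangleq(I-XX^\top)G+\rho X(X^\top G-G^\top X)$. Its two terms are orthogonal, so (Yuan, 2024, Lemma 2.12)
$$\max(1,2\rho)\langle G,\mathbb G_\rho\rangle\ge\|\mathbb G_\rho\|^2,\qquad\|\mathbb G_\rho\|\asymp\|P_XG\|.\tag{3}$$

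### 2.3 Semi-Algebraic Functions

Facts (S1)–(S3) are standard (Bochnak et al., 1998; van den Dries, 1998).

- **(S1)** First-order definitions, including infima, limits and derivatives, preserve semi-algebraicity. A semi-algebraic family of nonempty sets has a semi-algebraic selection. The graph of a semi-algebraic function lies in the zero set of a nonzero polynomial.
- **(S2)** In a semi-algebraic family of functions of one variable, each domain splits into a uniformly bounded number of points and open intervals, with the function $C^1$ and monotone on each interval. The endpoints depend semi-algebraically on the parameter.
- **(S3)** Near $0^+$, a semi-algebraic function either vanishes identically or satisfies $\phi(\mu)\sim a\mu^l$, with $a\ne0$ and *order* $l\in\mathbb Q$. In the second case $\mu\phi'/\phi\to l$. If $\phi$ is bounded, then $\mu\phi'\to0$.
- **(S4)** Suppose a semi-algebraic property of $(R,\mu)$ holds, for each large $R$, for small $\mu$. Then there are $R_0,\nu>0$ such that it holds whenever $R_0\le R\le\mu^{-\nu}$.

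For (S4), note that the threshold on $\mu$ is a positive semi-algebraic function of $R$. By (S3) it eventually exceeds a negative power of $R$.

## 3 The OADMM Algorithm

We recall Yuan's method. Define
$$\mathcal S(X,y,z,\beta)\triangleq f(X)+\langle z,\mathcal AX-y\rangle+\tfrac\beta2\|\mathcal AX-y\|^2,\qquad\mathcal L\triangleq\mathcal S-g(X)+h_{\tau/\beta}(y).$$

> **Algorithm 1 (OADMM).** Choose $X^{-1}=X^0\in\mathcal M$, $y^0$ and $z^0$. Choose $p\in(0,1)$, $\xi\in(0,1]$, $\sigma\in[1,2)$, $\tau\ge4/(2-\sigma)$, and a positive $\beta_0\ge2\tau W_h$. For $t=0,1,\dots$:
>
> **1.** Set $\beta_t=\beta_0(1+\xi t^p)$, $\mu_t=\tau/\beta_t$ and $\ell_t=\beta_t\|\mathcal A\|^2+L_f$.
>
> **2.** Set $X_c^t=X^t+\alpha(X^t-X^{t-1})$. Pick $V^t\in\partial g(X^t)$, and set $G^t=\nabla_X\mathcal S(X_c^t,y^t,z^t,\beta_t)-V^t$.
>
> - **OADMM-EP** ($\theta>1$ and $0\le\alpha<\frac{\theta-1}{2(\theta+1)}$). Let $X^{t+1}$ be a point of $\mathcal M$ nearest to $X_c^t-G^t/(\theta\ell_t)$.
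> - **OADMM-RR** ($\alpha=0$, $0<\gamma<1$ and $0<\delta<1/\max(1,2\rho)$). Let $X^{t+1}=\mathrm{Retr}_{X^t}(-\eta_t\mathbb G^t_\rho)$, with $\eta_t=b_t\gamma^j/\beta_t$. Here $b_t$ lies in a fixed compact subset of $(0,\infty)$, and $j\ge0$ is the least integer for which $\mathcal L(\cdot,y^t,z^t,\beta_t)$ drops by at least $\delta\eta_t\|\mathbb G^t_\rho\|^2$.
>
> **3.** Set $y^{t+1}=\arg\min_y\mathcal L(X^{t+1},y,z^t,\beta_t)$.
>
> **4.** Set $z^{t+1}=z^t+\sigma\beta_t(\mathcal AX^{t+1}-y^{t+1})$.

These parameter ranges contain those of Yuan (2024).

## 4 A Lyapunov Function with a Parameter

The rate analysis uses only the following properties.

**Definition 4.1.** A *smoothing system* consists of a compact semi-algebraic set $W$ and bounded, continuous, semi-algebraic functions $E$ and $s\ge0$ on $W\times(0,\bar\mu]$. We require that $E$ be $C^1$ in $\mu$ and that the following hold.

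- **(B-i)** Along every semi-algebraic curve $(w(\cdot),\mu(\cdot))$, except at finitely many points, $\big|(E(w,\mu))'-\partial_\mu E\cdot\mu'\big|\le s(w,\mu)\|w'\|$.
- **(B-ii)** $|\partial_\mu(E/\mu)|\lesssim1+s^2/\mu^2$.

Suppose $\mu_t\asymp t^{-p}$ and $0\le\varepsilon_t\triangleq\mu_{t-1}-\mu_t\lesssim\mu_t/t$. For $w_t\in W$, put $s_t\triangleq\max_{\mu_t\le\mu\le\mu_{t-1}}s(w_t,\mu)$. We call $\{w_t\}$ a *$p$-descent sequence* if, for some $a,C>0$ and all large $t$,
$$E(w_{t+1},\mu_t)\le E(w_t,\mu_t)-as_t^2+C\varepsilon_t^2.\tag{4}$$

For OADMM, let $W$ consist of the tuples $w=(X,X^-,y,z,V)$ with
$$X,X^-\in\mathcal M,\quad V\in\partial g(X),\quad\|\mathcal AX-y\|\le1,\quad\|z\|\le1+\tfrac{2C_h}{2-\sigma}.$$
Let $w_t\triangleq(X^t,X^{t-1},y^t,z^t,V^t)$. With $\beta=\tau/\mu$, define
$$\begin{aligned}
\Phi&\triangleq\mathcal L(X,y,z,\beta)+\beta K_1\|\mathcal AX-y\|^2+\beta K_2\|X-X^-\|^2,\qquad E\triangleq\mu\Phi,\\
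s&\triangleq K_3\big(\mu\|P_X(\nabla f(X)-V+\mathcal A^\top z)\|+\mu\|\nabla h_\mu(y)-z\|+\|\mathcal AX-y\|+\|X-X^-\|\big).
\end{aligned}$$

**Lemma 4.2.** (Proof in Appendix A, Sufficient Decrease) *There are positive constants $K_1,K_2,\bar\mu,a,C$ and $K_3\ge1$, independent of $p$, $\beta_0$ and the starting point, such that:*

*(a) $(W,E,s)$ is a smoothing system, and $w_t\in W$ for all large $t$.*

*(b) Inequality (4) holds whenever $t\ge1$, $w_t\in W$ and $\mu_{t-1}\le\bar\mu$.*

**Remark 4.3.** The function $\Phi$ is Yuan's potential with different constants and without its term $c/\beta$. That term pays for changing $\mu$ in advance. When $p\le1/2$, this payment is too large to control the length of the trajectory.

## 5 Convergence Rate

### 5.1 Resonant Exponents

Fix a smoothing system. Let $\mathcal V(\epsilon,\mu)$ be the Lebesgue measure of the set of near-critical values $\{E(w,\mu):s(w,\mu)\le\epsilon\}$. It is semi-algebraic by (S2), and nondecreasing in $\epsilon$.

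**Lemma 5.1.** (Proof in Appendix B.1, Near-Critical Values) *There are a constant $C_0$ and finitely many bounded semi-algebraic $C^1$ functions $c_i(\mu)$ such that, for small $\mu$:*

*(a) $\int_0^\infty\mathcal V(\epsilon,\mu)\epsilon^{-2}d\epsilon\le C_0$ and $\mathcal V(\epsilon,\mu)\le C_0\epsilon$.*

*(b) $\min_i|E(w,\mu)-c_i(\mu)|\le\mathcal V(s(w,\mu),\mu)$ for all $w\in W$.*

**Lemma 5.2.** (Proof in Appendix B.2, Changing the Parameter) *There are $C>0$ and $\omega\in(0,1]$ such that each $u=E-c_i$ satisfies $|\mu\partial_\mu u|\le C|u|+\mu^\omega s$ on $W$, for small $\mu$.*

**Definition 5.3.** For $\nu\in(0,1]$, a real number $l$ is *$\nu$-regular* if $\mathcal V(\mu^{l-\nu},\mu)\le\mu^{l+\nu}$ for small $\mu$.

Steps of length $1/t\asymp\mu_t^{1/p}$ lie on the border of summability, so the relevant value is $l=1/p$. We call $p$ *resonant* if $1/p$ is not $\nu$-regular for any $\nu$.

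**Lemma 5.4.** (Proof in Appendix B.3, Location of Resonances) *There are $\kappa>0$ and a finite set $L\subset\mathbb Q\cap[2,\infty)$ such that every $l>1$ outside $L$ is $\nu$-regular, with $\nu=\kappa\min\{1,\operatorname{dist}(l,L\cup\{1\})\}$.*

### 5.2 Upper Bounds

Set $\mathcal E\triangleq\{1/l:l\in L\}\subset\mathbb Q\cap(0,1/2]$.

**Theorem 5.5.** (Proof in Appendix B.4) *There is $c>0$, depending only on the smoothing system, such that every $p$-descent sequence with $p\in(0,1)$ satisfies the following.*

*(a) If $p\notin\mathcal E$, then $\sum_{i\ge t}s_i=\mathcal O(t^{-\zeta})$, with $\zeta=c\operatorname{dist}(p,\mathcal E\cup\{0,1\})$.*

*(b) If $p\in\mathcal E$, then $\sum_{i\ge t}s_i=\mathcal O((\log t)^{-\zeta})$ for some $\zeta>0$.*

**Theorem 5.6.** (Proof in Appendix B.5, Convergence Rate) *Fix Problem (1), a variant of OADMM, and all parameters except $p$. There are $c>0$ and a finite set $\mathcal E\subset\mathbb Q\cap(0,1/2]$ such that, from every starting point, $X^t$ converges to a critical point $X^\infty$, and*
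$$\|X^t-X^\infty\|=\begin{cases}\mathcal O\big(t^{-c\operatorname{dist}(p,\,\mathcal E\cup\{0,1\})}\big),&p\notin\mathcal E,\\ \mathcal O\big((\log t)^{-\zeta}\big)\text{ for some }\zeta>0,&p\in\mathcal E.\end{cases}$$

### 5.3 Lower Bounds

Fix $p_0\in\mathbb Q\cap(0,1/2]$ and an integer $N\ge2$. Put $q=1/p_0-1\ge1$. Take $(n,r)=(3,1)$, write $X=(a,x,v)$, and let $\mathcal AX=v$ and $h=|\cdot|$. Consider
$$F(X)=|v|-\tfrac12v+\tfrac1{16}(x^{2N}-k_q)|v|^q,\qquad k_q=\begin{cases}0,&q\ge2,\\2,&q<2.\end{cases}\tag{5}$$
Up to a constant, this is an instance of Problem (1). Appendix C specifies $f$ and $g$, with $g=0$ when $q\ge2$.

**Theorem 5.7.** (Proof in Appendix C) *Run either variant on (5), with any admissible parameters, $\beta_0$ sufficiently large, $y^0=\mathcal AX^0$ and $z^0=0$. For all $X^0$ in a nonempty open subset of $\mathcal M$,*
$$\|X^t-X^\infty\|\gtrsim\begin{cases}t^{-(1-p/p_0)/(2N-2)},&p<p_0,\\(\log t)^{-1/(2N-2)},&p=p_0,\\t^{-(p/p_0-1)},&p>p_0.\end{cases}$$

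Multiplying $f,g,h,z^0$ and $\beta_0$ by one positive constant leaves $\{X^t\}$ unchanged. Hence any prescribed $\beta_0$ is covered after scaling (5), and we obtain the answer to our question.

**Corollary 5.8.** *Either variant of OADMM has a polynomial rate on every semi-algebraic instance, from every starting point, if and only if $p>1/2$ or $p$ is irrational.*

**Remark 5.9.** (i) For $p=1/3$, the objective $|v|-v/2+x^4v^2/16$ gives $\|X^t-X^\infty\|\gtrsim(\log t)^{-1/2}$. Raising the power of $x$ makes the logarithmic exponent arbitrarily small. (ii) Theorem 5.7 shows that the polynomial exponent must vanish linearly on both sides of $p_0$, as it does in Theorem 5.6. (iii) The minimizers of (5) form the equator, and $F$ grows linearly away from it. Thus even sharp growth does not prevent the slowdown. (iv) Smoothing holds $v$ at a height of order $\mu_t$, which tilts the equator by $\mu_t^q$. The stepsize has order $\mu_t$, so the iterates slide on the time scale $\sum_t\mu_t^{1+q}$. This is the harmonic series exactly when $p=p_0$.

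## 6 Applications

▶ **Sparse PCA.** Yuan's model has a polynomial loss and the penalty $\dot\rho(\|X\|_1-\|X\|_{[k]})$, where $\|X\|_{[k]}$ sums the $k$ largest absolute entries. The loss is evaluated only on a bounded set, so Theorem 5.6 applies. For example, $p=\sqrt2-1$ and $p=3/5$ give a polynomial rate for every data matrix.

On a fixed instance, these choices lose nothing in stationarity. Yuan's residual $\mathrm{Crit}$ at step $t$ is $\mathcal O(s_t/\mu_t+\mu_t)$, and $\sum_ts_t<\infty$. Its average over $T$ steps is therefore $\mathcal O(T^{-\min(p,1-p)})$.

▶ **Variable Smoothing.** Let $F_\mu=f+h_\mu\circ\mathcal A$, with no manifold constraint. Consider the iteration of Böhm & Wright (2021),
$$x^{t+1}=x^t-\frac{\nabla F_{\mu_t}(x^t)}{L_f+\|\mathcal A\|^2/\mu_t},\qquad\mu_t=\mu_0(1+t)^{-p}.$$
Suppose it stays in a closed ball $W$. Then $E=\mu F_\mu$ and $s=\mu\|\nabla F_\mu\|$ form a smoothing system, and the descent lemma with (2) gives (4). Since $\|x^{t+1}-x^t\|\lesssim s_t$, Theorem 5.5 yields a polynomial rate for every $p>1/2$ and every irrational $p$.

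## 7 Conclusions

The penalty exponents that fail to guarantee a polynomial rate for OADMM on semi-algebraic problems are exactly the rationals in $(0,1/2]$. Any one problem is affected by only finitely many of them. Our proof gives no explicit values for $c$ or $\mathcal E$, and it does not establish convergence of the multipliers.

# Appendix

Appendix A proves the descent estimate. Appendix B proves the upper bounds, and Appendix C proves the lower bounds.

## A Proof of Lemma 4.2

Parts (a)–(c) adapt the estimates in Section 4 of Yuan (2024). Write
$$\lambda^t=\nabla h_{\mu_{t-1}}(y^t),\quad R^t=\mathcal AX^t-y^t,\quad r_t=\|R^t\|,\quad d_t=\|X^t-X^{t-1}\|,\quad n_t=\|P_{X^t}G^t\|.$$
Note that $\mu_t\le\mu_{t-1}\le2\mu_t$.

**Part (a). Boundedness.** Optimality of $y^{t+1}$ gives
$$\lambda^{t+1}=z^t+\beta_tR^{t+1},\qquad z^{t+1}=(1-\sigma)z^t+\sigma\lambda^{t+1}=\lambda^{t+1}+(\sigma-1)\beta_tR^{t+1}.\tag{6}$$
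Hence $\|z^t\|\le(\sigma-1)^t\|z^0\|+\sigma C_h/(2-\sigma)$ and $r_t=\mathcal O(\mu_t)$. So $w_t\in W$ for large $t$.

**Part (b). The variables $y$ and $z$.** Put $e=\|y^{t+1}-y^t\|$. The $y$-subproblem is $\beta_t(1-1/\tau)$-strongly convex and $\tau\ge4$, so Step 3 lowers $\mathcal L$ by at least $\frac38\beta_te^2$. Step 4 raises it by $\sigma\beta_tr_{t+1}^2\le2\beta_tr_{t+1}^2$.

By (6), $\beta_tR^{t+1}=\lambda^{t+1}-\lambda^t-(\sigma-1)\beta_{t-1}R^t$. Therefore
$$r_{t+1}^2\overset{\text{①}}{\le}\Big((\sigma-1)r_t+(2-\sigma)\tfrac{e+C_h\varepsilon_t}4\Big)^2\overset{\text{②}}{\le}(\sigma-1)r_t^2+\tfrac{2-\sigma}8(e^2+C_h^2\varepsilon_t^2),$$
where step ① uses (2) and $\tau\ge4/(2-\sigma)$, and step ② uses convexity of the square.

Set $K_1=\frac3{2-\sigma}-2$ and eliminate $e^2$. Steps 3 and 4 together change $\mathcal L$ by at most
$$\beta_t\big(-K_1r_{t+1}^2+(K_1-1)r_t^2+C_h^2\varepsilon_t^2\big).\tag{7}$$

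**Part (c). The variable $X$.** Let $\mathfrak X$ be the change in $\mathcal L$ in Step 2. We claim that, for small enough $\bar\mu$, there are $K_2>K_2'\ge0$ and $a'>0$ with
$$\mathfrak X\le\beta_t(-K_2d_{t+1}^2+K_2'd_t^2)-a'n_t^2/\beta_t.\tag{8}$$
Since $w_t\in W$, we have $\|G^t\|\lesssim\beta_t$.

For OADMM-EP, comparing $X^{t+1}$ with $X^t$ in the projection gives
$$\langle G^t,X^{t+1}-X^t\rangle\le\tfrac{\theta\ell_t}2(-d_{t+1}^2+2\alpha d_td_{t+1}).$$
Smoothness of $\mathcal S$ and convexity of $g$ then give
$$\mathfrak X\le\tfrac{\ell_t}2\big(-(\theta-1)d_{t+1}^2+\alpha(\theta+1)(d_t^2+d_{t+1}^2)\big).$$
The matrix $G^t+\theta\ell_t(X^{t+1}-X_c^t)$ is normal to $\mathcal M$ at $X^{t+1}$. Since $P_X$ is Lipschitz in $X$, this yields $n_t\lesssim\beta_t(d_t+d_{t+1})$. Now (8) follows for small $a'$, because $2\alpha(\theta+1)<\theta-1$ and $\ell_t/\beta_t=\|\mathcal A\|^2+\mathcal O(\bar\mu)$.

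For OADMM-RR, a trial stepsize $\eta$ changes $\mathcal L$ by at most $-\eta\langle G^t,\mathbb G^t_\rho\rangle+\mathcal O(\beta_t\eta^2\|\mathbb G^t_\rho\|^2)$. By (3), the test is passed once $\eta\beta_t$ is below a fixed constant. Thus $\eta_t\asymp1/\beta_t$ and $d_{t+1}\lesssim n_t/\beta_t$. The test itself gives (8) with $K_2'=0$.

**Part (d). The smoothing system.** Compactness, continuity, boundedness and semi-algebraicity follow from the assumptions and Section 2.

Along a curve in $W$, the derivative $X'$ is tangent. Wherever $X$ and $g(X)$ are differentiable, the subgradient inequality, applied from both sides, gives $(g(X))'=\langle V,X'\rangle$. Differentiating the other terms of $E$ proves (B-i) for large $K_3$. Condition (B-ii) follows from
$$\partial_\mu\Phi=-\tfrac12\|\nabla h_\mu(y)\|^2-\tau\mu^{-2}\big((K_1+\tfrac12)\|\mathcal AX-y\|^2+K_2\|X-X^-\|^2\big).$$

**Part (e). Descent.** Adding (7) and (8) gives, for some $a''>0$,
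$$E(w_{t+1},\mu_t)-E(w_t,\mu_t)\le-a''(r_t^2+d_t^2+\mu_t^2n_t^2)+\tau C_h^2\varepsilon_t^2.$$
We have $\|G^t-(\nabla f(X^t)-V^t+\mathcal A^\top z^t)\|\lesssim\beta_t(r_t+d_t)$. For $\mu\in[\mu_t,\mu_{t-1}]$, (2) and (6) give $\|\nabla h_\mu(y^t)-z^t\|\lesssim\beta_t(r_t+\varepsilon_t)$. Hence $s_t\lesssim r_t+d_t+\mu_tn_t+\varepsilon_t$, which proves (4). ∎

## B Proofs of the Upper Bounds

### B.1 Proof of Lemma 5.1

**Part (a).** Let $m(v,\mu)=\min\{s(w,\mu):E(w,\mu)=v\}$, with $\min\emptyset=\infty$. Select a minimizer $w(v,\mu)$ semi-algebraically.

For fixed $\mu$, (B-i) gives $1\le m\|\partial_vw\|$ at all but finitely many attained values $v$. By (S2) and boundedness of $W$, we have $\int\|\partial_vw\|dv\le C_0$ uniformly in $\mu$. Since $\mathcal V(\epsilon,\mu)$ is the measure of $\{v:m\le\epsilon\}$, Fubini's theorem gives
$$\int_0^\infty\frac{\mathcal V(\epsilon,\mu)}{\epsilon^2}\,d\epsilon=\int\frac{dv}{m(v,\mu)}\le C_0.\tag{9}$$
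Monotonicity of $\mathcal V$ gives the second bound.

**Part (b).** For small $\mu$, let the $c_i(\mu)$ be the endpoints supplied by (S2) for $m(\cdot,\mu)$ on the range of $E(\cdot,\mu)$. Suppose $v=E(w,\mu)$ is not an endpoint. By monotonicity, $m\le m(v,\mu)\le s(w,\mu)$ on the whole interval between $v$ and one adjacent endpoint. That interval has length at most $\mathcal V(s(w,\mu),\mu)$. ∎

### B.2 Proof of Lemma 5.2

For $R\ge1$, define
$$Q(R)=\lim_{\mu\to0}\ \sup\Big\{\frac{|\mu\partial_\mu u|}{|u|}:w\in W,\ |\mu\partial_\mu u|>\frac sR\Big\}\in[0,\infty],$$
with $\sup\emptyset=0$. If these sets are nonempty for small $\mu$, select a semi-algebraic curve $w(\mu)$ in them along which the ratio tends to $Q(R)$.

Put $\phi(\mu)=u(w(\mu),\mu)$. Since $\mu\|w'\|\to0$, (B-i) gives $\mu\phi'=(1+o(1))\mu\partial_\mu u\ne0$. By (S3), $Q(R)$ is the absolute value of the order of $\phi$.

Thus $Q$ is a semi-algebraic function with rational values, so its range is finite. Choose $C>\max Q$. For every $R$, the inequality $|\mu\partial_\mu u|\le C|u|+s/R$ holds on $W$ for small $\mu$. By (S4), we may take $R=\mu^{-\omega}$. There are finitely many $c_i$, so one pair $(C,\omega)$ serves for all. ∎

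### B.3 Proof of Lemma 5.4

**Part (a). All but finitely many values of $l$.** Put $\Upsilon=\mathcal V/\epsilon\le C_0$. By (S1), $P(\epsilon,\mu,\Upsilon)=0$ for a nonzero polynomial $P$, of degree $d$ say. Wherever $\Upsilon>0$, the two largest terms of $P$ are comparable. Hence
$$C_1^{-1}\le\epsilon^i\mu^j\Upsilon^k\le C_1\tag{10}$$
for a constant $C_1$ and some nonzero $(i,j,k)\in\{-d,\dots,d\}^3$, which may depend on the point.

By (9), the set $\{\epsilon>0:\Upsilon(\epsilon,\mu)\ge1/C_1\}$ has measure at most $C_0C_1$ with respect to $d\epsilon/\epsilon$. The endpoints of each of its components therefore have a bounded ratio. By (S2) and (S3), for small $\mu$ every $\epsilon$ in this set satisfies $\epsilon\asymp\mu^{l'}$, for one of finitely many rationals $l'$.

Let $L_0$ consist of these $l'$ and all ratios $-j/i$ with $0<|i|\le d$ and $|j|\le d$. Fix $l\notin L_0$, and put $\Delta(l)=\min\{1,\operatorname{dist}(l,L_0)\}$ and $\epsilon=\mu^l$.

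For small $\mu$ we have $\Upsilon<1/C_1$, so $(i,j)\ne(0,0)$ in (10). It follows that $|il+j|\ge\Delta(l)$, and then that $k\ne0$. Thus $\Upsilon\asymp\mu^{-(il+j)/k}$, and the exponent is positive because $\Upsilon\le C_0$. Including the case $\Upsilon=0$, we obtain
$$\mathcal V(\mu^l,\mu)\lesssim\mu^{l+\Delta(l)/d}.$$
Apply this at $l-\nu$, where $\nu=\Delta(l)/(4d)$. Since $\Delta(l-\nu)\ge\frac34\Delta(l)$, the bound is $\mathcal O(\mu^{l+2\nu})$. So $l$ is $\nu$-regular.

**Part (b). Rational $l\in(1,2)$.** Fix $R$. The compact set $\{E(w,\mu):s(w,\mu)\le R\mu^l\}$ has a uniformly bounded number of components. If it is nonempty, select curves $w_1(\mu)$ and $w_2(\mu)$, with $s\le R\mu^l$, attaining the endpoints of a longest component. Write the length of that component as $\mu\phi(\mu)$.

Lemma 5.1 gives $\phi\le C_0R\mu^{l-1}\to0$. Conditions (B-i) and (B-ii) give
$$|\phi'|\le\mathcal O(1)+R\mu^{l-1}(\|w_1'\|+\|w_2'\|)=o(\mu^{l-2}).$$
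Integrating from $0$ yields $\phi=o(\mu^{l-1})$. Hence $\mathcal V(R\mu^l,\mu)\le\mu^l/R$ for small $\mu$. This property is semi-algebraic because $l$ is rational. By (S4) it holds with $R=\mu^{-\nu}$, so $l$ is $\nu$-regular for some $\nu$.

**Part (c).** Let $L=L_0\cap[2,\infty)$. Choose $\nu_0$ such that every point of $L_0\cap(1,2)$ is $\nu_0$-regular. By monotonicity of $\mathcal V$, any $l$ within $\nu_0/2$ of such a point is $(\nu_0/2)$-regular. Every other $l>1$ satisfies $\Delta(l)\ge\min\{\nu_0/2,\operatorname{dist}(l,L\cup\{1\})\}$, and Part (a) applies. Regularity persists when $\nu$ is reduced, which proves the lemma. ∎

### B.4 Proof of Theorem 5.5

Throughout, $t$ is large. Put $l=1/p$, $u^i_t=E(w_t,\mu_{t-1})-c_i(\mu_{t-1})$ and $D_t=\min_i|u^i_t|$. Lemma 5.1 gives
$$D_t\le\mathcal V(s_t,\mu_{t-1})\le C_0s_t.\tag{11}$$

**Part (a). One step.** Fix $i$ and omit it from the notation. Since $\log(\mu_{t-1}/\mu_t)\lesssim1/t$, Lemma 5.2 and Grönwall's inequality give
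$$|u(w_t,\mu)-u_t|\lesssim(|u_t|+t^{-p\omega}s_t)/t\qquad(\mu_t\le\mu\le\mu_{t-1}).\tag{12}$$
Combining this with (4) and Young's inequality, we obtain
$$u_{t+1}\le u_t+C|u_t|/t-\tfrac a2s_t^2+Ct^{-2-2p\omega}.\tag{13}$$

**Part (b). Barriers.** Call $k$ *generic* if $k/p$ is not the order of any nonzero difference $c_i-c_j$. This excludes finitely many values. Let $k$ be generic, and assume one of the following:

- $k<1$;
- $l$ is $\nu$-regular and $1<k<1+p\nu$.

Let $B_t=\pm t^{-k}$, with a fixed sign. We claim that $u_t\le B_t$ implies $u_{t+1}\le B_{t+1}$.

First suppose $u_t\le B_t-\frac12t^{-k}$. The map $u\mapsto u+C|u|/t$ is increasing. Hence (13) gives $u_{t+1}\le B_t-\frac12t^{-k}+\mathcal O(t^{-k-1}+t^{-2})$, which suffices because $k<2$.

Otherwise $\frac12t^{-k}\le|u_t|\le\frac32t^{-k}$. By genericity, each $t^k|c_i-c_j|(\mu_{t-1})$ tends to $0$ or to $\infty$, so $D_t\ge\frac14t^{-k}$. If $k<1$, (11) gives $s_t\gtrsim t^{-k}$. In the other case, (11) and regularity force $s_t>\mu_{t-1}^{l-\nu}\gtrsim t^{-1+p\nu}$. In both cases $t^{-k-1}+t^{-2}=o(s_t^2)$, and (13) proves the claim.

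Now suppose $|u_t|<t^{-k}$ infinitely often. The upper barrier gives $u_t\le t^{-k}$ eventually. The lower barrier gives $u_t>-t^{-k}$ eventually, since a late crossing would be permanent. Summing (13), and using that there are finitely many indices $i$, we conclude that
$$D_t<t^{-k}\text{ infinitely often}\ \Longrightarrow\ \begin{cases}|u^i_t|\le t^{-k}\text{ eventually, for some }i,\\ \sum_{t=T}^{2T}s_t^2\lesssim T^{-k}+T^{-1-2p\omega}.\end{cases}\tag{14}$$

**Part (c). Reaching the scale $1/t$.** Let $k_*$ be the supremum of the $k<1$ for which $D_t<t^{-k}$ infinitely often. Boundedness gives $k_*\ge0$.

For generic $k<k_*$, (11) and (14) give $D_t\lesssim s_t\lesssim t^{-(1+k)/2}$ infinitely often. Thus $k_*\ge(1+k_*)/2$, so $k_*=1$. This has two consequences:

- for every $\epsilon>0$, $s_t\le t^{-1+\epsilon}$ infinitely often;
- one index $i$ satisfies $u^i_t=\mathcal O(t^{-k})$ for every $k<1$.

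**Part (d). The case $p\notin\mathcal E$.** Take $\nu$ from Lemma 5.4. Part (c), (11) and regularity give $D_t\lesssim t^{-1-p\nu}$ infinitely often. Apply (14) with a generic $k\in(1+\frac23p\nu,1+p\nu)$. The Cauchy–Schwarz inequality gives
$$\sum_{t=T}^{2T}s_t\lesssim T^{-\zeta},\qquad\zeta=p\min\{\nu/3,\omega\}.$$
Summing over dyadic blocks bounds the whole tail. For $p_0\in\mathcal E\cup\{1\}$ we have $p\,|1/p-1/p_0|\ge|p-p_0|$. Hence $\zeta\ge c\operatorname{dist}(p,\mathcal E\cup\{0,1\})$, with $c=\min\{\kappa/3,\omega\}$.

**Part (e). The case $p\in\mathcal E$: rescaling.** Now $l$ is rational. Use the index from Part (c), and put $U=u/\mu^l$, $S=s/\mu^l$ and $U_t=U(w_t,\mu_{t-1})$. The pair $(U,S)$ satisfies (B-i).

For each $R$, we have $|\mu\partial_\mu U|\le(1+S)/R$ on $\{|U|\le R\}$ for small $\mu$. Otherwise a semi-algebraic curve of counterexamples would contradict (B-i) and (S3), as both $w$ and $U$ are bounded along it. By (S4), we may take $R=\mu^{-\nu}$ for some $\nu>0$.

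By Part (c) and (12), $|U(w_t,\mu)|\le\mu^{-\nu}$ on $[\mu_t,\mu_{t-1}]$. Integrating in $\mu$ and using (4), we find $a_1,\kappa_1>0$ with
$$U_{t+1}\le U_t-a_1ts_t^2+\mathcal O(t^{-1-2\kappa_1}).\tag{15}$$
So $U_t$ has a limit in $[-\infty,\infty)$.

If $D_t=|u^j_t|$ infinitely often, then $|c_i-c_j|\le2|u^i_t|$ at those times, and (S3) gives $c_i-c_j=\mathcal O(\mu^l)$. Therefore $|U_t|\lesssim1+tD_t\lesssim1+ts_t$. If $U_t\to-\infty$, (15) would give $U_{t+1}\le(1+1/t)U_t$, so $|U_t|\gtrsim t$. This contradicts Part (c). The limit is thus finite. Subtracting it from $U$ preserves (15), so we assume $U_t\to0$.

**Part (f). The logarithmic rate.** Let $\tilde m(v,\mu)=\min\{1,\inf\{S:|U|=v\}\}$. By (9), $\int_0^1dv/\tilde m\le1+C_0$. Fatou's lemma gives the same bound for $\lim_{\mu\to0}\tilde m$. By (S3), this limit exceeds $v^\vartheta$ for small $v$, with some rational $\vartheta\in(1/2,1)$.

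Apply (S4) with $R=1/v$. After reducing $\kappa_1$, we obtain
$$|U_t|^{2\vartheta}\lesssim Q_t^2\triangleq(ts_t)^2+t^{-\kappa_1}.$$
Put $Z_t=U_t+t^{-\kappa_1}$. By (15), $Z_t-Z_{t+1}\gtrsim Q_t^2/t$, so $Z_t$ decreases to $0$. Also $Z_t^\vartheta\lesssim Q_t$. Concavity and convexity, respectively, give
$$Z_t^{1-\vartheta}-Z_{t+1}^{1-\vartheta}\gtrsim Q_t/t\ge s_t,\qquad Z_{t+1}^{1-2\vartheta}-Z_t^{1-2\vartheta}\gtrsim1/t.$$
Summing both, we get $\sum_{i\ge t}s_i\lesssim Z_t^{1-\vartheta}\lesssim(\log t)^{-(1-\vartheta)/(2\vartheta-1)}$. ∎

### B.5 Proof of Theorem 5.6

Since $\|X^t-X^{t-1}\|\le s_t$, Lemma 4.2 and Theorem 5.5 give convergence at the stated rates.

We have $\sum s_t<\infty$ and $\sum\mu_t=\infty$. So along a subsequence, $s_t/\mu_t\to0$, $z^t\to z$ and $V^t\to V$. On this subsequence $\lambda^t\to z$, where $\lambda^t\in\partial h(y^t-\mu_{t-1}\lambda^t)$ and $y^t\to\mathcal AX^\infty$.

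The subdifferential graphs are closed, so $z\in\partial h(\mathcal AX^\infty)$ and $V\in\partial g(X^\infty)$. The first term of $s$ shows that $X^\infty$ is critical. ∎

## C Proof of Theorem 5.7

**Part (a). The instance.** If $q\ge2$, take $f=-v/2+x^{2N}|v|^q/16$, $g=0$ and $M=0$. Multiply $f$ by a compactly supported semi-algebraic $C^2$ function equal to $1$ on $\{\|X\|\le2\}$. This ball contains every $X_c^t$.

If $q<2$, take
$$f=-\tfrac12v,\qquad g=\tfrac1{16}\big|(2-x^{2N})^{1/q}v\big|^q+\tfrac M2\|X\|^2$$
on a ball of radius slightly above $1$. The first term of $g$ is a convex function of a smooth map, so $g$ is convex there for large $M$. Extend $g$ by infimal convolution with a large multiple of the norm. Assumptions (A-i)–(A-iv) hold in both cases.

On the sphere, (5) satisfies $\frac38|v|\le F\le2|v|$. Fix a small $\bar v\le1/2$. For $|v|\le\bar v$, every element of $\nabla f(X)-\partial g(X)$ has the form
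$$\big(0,\ \tfrac N8x^{2N-1}|v|^q,\ -\tfrac12+\pi\big)-MX,\qquad|\pi|\le\tfrac18.\tag{16}$$
Write $X^t=(a_t,x_t,v_t)$, and start in the open set $\{0<x_0<a_0,\ |v_0|<\bar v/10\}$. The constants in Parts (b)–(d) do not depend on $X^0$ or on large $\beta_0$.

**Part (b). Staying near the equator.** By (6), $z^t$ and $\beta_tR^t$ are bounded. The only other term of $G^t$ that is not evidently bounded is $\alpha\beta_t(v_t-v_{t-1})$, in the third coordinate.

For OADMM-EP, this term shrinks the extrapolation, since $0<\beta_t/(\theta\ell_t)<1$. The point being projected is therefore within $\alpha d_t+\mathcal O(\mu_t)$ of $X^t$. Thus $d_{t+1}\le2\alpha d_t+\mathcal O(\mu_t)$, with $2\alpha<1$. Since $\mu_{t-j}\le(j+1)\mu_t$, this gives $d_t\lesssim\mu_t$. For OADMM-RR the same bound is immediate.

For large $\beta_0$, Lemma 4.2(b) applies at every $t\ge1$. As $r_t,d_t\lesssim\mu_t$, the derivative $\partial_\mu\Phi(w_t,\cdot)$ is bounded on $[\mu_t,\mu_{t-1}]$, and $\Phi(w_t,\mu_{t-1})=F(X^t)-M/2+\mathcal O(\mu_t)$. Dividing (4) by $\mu_t$ gives
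$$\Phi(w_{t+1},\mu_t)\le\Phi(w_t,\mu_{t-1})-as_t^2/\mu_t+\mathcal O(\varepsilon_t).$$
Hence $\sum s_t^2/\mu_t<\infty$ and $F(X^t)\le F(X^0)+\mathcal O(\mu_0)$. In particular, $|v_t|\le\bar v$ for all $t$.

**Part (c). The height above the equator.** Call $t\ge1$ *good* if $s_t\le\mu_t/50$, and *bad* otherwise. Part (b) gives
$$\sum_{t\text{ bad}}\mu_t<\infty.\tag{17}$$
At a good $t$, the third coordinate of the tangent residual and (16) give
$$\big|(1-v_t^2)(\lambda^t-\tfrac12+\pi)-\tfrac N8v_tx_t^{2N}|v_t|^q\big|\le\tfrac1{50}.$$
For small $\bar v$, this implies $\lambda^t\in[\frac14,\frac34]$. The envelope of $|\cdot|$ is quadratic where its derivative lies in $(-1,1)$, so $y^t=\mu_{t-1}\lambda^t$. Since $r_t+d_t\le\mu_t/50$, the third coordinates of $X^t$ and $X_c^t$ are both $\asymp\mu_t$.

**Part (d). Motion along the equator.** Let $(\hat x_t,\hat v_t)$ be the last two coordinates of $X_c^t$ if $q\ge2$, and of $X^t$ if $q<2$. On the sphere, the projection and both retractions normalize a vector. In either variant, the first two coordinates of that vector are
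$$(a',x')=(1+\alpha+o_t)(a_t,x_t)-\alpha(a_{t-1},x_{t-1})-(0,\varkappa_t\hat x_t^{2N-1}),$$
where $o_t=\mathcal O(\mu_t)$ and $\varkappa_t\asymp\mu_t|\hat v_t|^q$. Put $\varphi_t=x_t/a_t$ and $H_t=\varphi_{t-1}-\varphi_t$. Normalization preserves the ratio, so
$$H_{t+1}=\frac{\alpha a_{t-1}}{a'}H_t+\frac{\varkappa_t\hat x_t^{2N-1}}{a'}.$$

Fix $\epsilon\in(0,1/2]$ with $(1+\epsilon)^{2N}\le3/2$. We show by induction that $a_t>0$, $0<\varphi_t<1$ and $0\le H_t\le\epsilon\varphi_t$. These hold at $t=0$.

If they hold at $t$, then $a_t\ge1/2$, and both $a'$ and $a_{t-1}$ equal $a_t+\mathcal O(\mu_0)$. The second coordinate of $X_c^t$ is $(a_t+\mathcal O(\mu_0))\varphi_t-\alpha a_{t-1}H_t$, so $\hat x_t\asymp\varphi_t$. Since $\alpha<1/2$, for large $\beta_0$ there are constants $c_2,C_2>0$ with
$$c_2\varkappa_t\varphi_t^{2N-1}\le H_{t+1}\le\tfrac12H_t+C_2\varkappa_t\varphi_t^{2N-1}\le\tfrac23\epsilon\varphi_t.\tag{18}$$
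Hence $\frac23\varphi_t\le\varphi_{t+1}\le\varphi_t$ and $H_{t+1}\le\epsilon\varphi_{t+1}$, which closes the induction.

**Part (e). The three rates.** Put $J_t=H_t/\varphi_{t-1}^{2N-1}$. By (18) and the choice of $\epsilon$,
$$c_2\varkappa_t\le J_{t+1}\le\tfrac34J_t+C_2\varkappa_t.$$
The mean value theorem gives $\varphi_{t+1}^{2-2N}-\varphi_t^{2-2N}\asymp J_{t+1}$. Therefore
$$\varphi_t^{2-2N}\overset{\text{①}}{\asymp}1+\sum_{i<t}\varkappa_i\overset{\text{②}}{\asymp}\sum_{i=1}^ti^{-p/p_0}.$$
Step ① sums the bounds on $J_{t+1}$. Step ② uses $\varkappa_i\asymp\mu_i^{1+q}\asymp i^{-p/p_0}$ at good indices, and $\varkappa_i\lesssim\mu_i$ with (17) at bad ones.

- If $p<p_0$, then $\varphi_t\asymp t^{-(1-p/p_0)/(2N-2)}$.
- If $p=p_0$, then $\varphi_t\asymp(\log t)^{-1/(2N-2)}$.
- If $p>p_0$, then $\varphi_t$ decreases to a limit $\varphi_\infty>0$. By (17), only $o(t)$ indices in $[t,2t]$ are bad. Summing the lower bound in (18) over the good ones gives $\varphi_t-\varphi_\infty\gtrsim t^{1-p/p_0}$.

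Finally, $x/a$ is Lipschitz on $\{X\in\mathcal M:a\ge1/2\}$. Hence $\|X^t-X^\infty\|\gtrsim|\varphi_t-\lim_i\varphi_i|$, which proves all three bounds. ∎
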